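# The Optimal Number of Random Features for Classification with SGD under General Low-Noise Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the strong low-noise condition, a fixed number of random features suffices for classification to any accuracy. We determine, up to logarithmic factors, how many are needed under Tsybakov's general low-noise condition. For a $\beta$-Hölder regression function on $[0,1]^d$, noise exponent $\alpha$ and a regular input density, the best excess classification error with $n$ samples and $M$ features is
$$n^{-\beta(1+\alpha)/(2\beta+d)}+M^{-\beta(1+\alpha)/D},$$
where $D<d$ is an explicit exponent measuring the size of the decision boundary. When $D=0$, polylogarithmically many features suffice. The upper bound is attained by one pass of SGD on Gaussian random Fourier features at several bandwidths. The lower bound holds for every label-independent feature map. Minimax classification therefore needs polynomially fewer features than the effective dimension of the regression problem. For $\alpha\beta<d$, we also show that minimizers of the expected logistic or squared loss cannot obtain this saving with any label-independent features and any regularizer.

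## 1 Introduction

Random features (Rahimi and Recht, 2007) replace a kernel machine by a linear model in $M$ functions drawn before the data are seen. One pass of stochastic gradient descent (SGD) over $n$ samples then takes $O(nM)$ time and $O(M)$ memory. The central question is how small $M$ can be without loss of accuracy.

Most answers control a surrogate loss, both in regression (Rudi and Rosasco, 2017; Carratino et al., 2018; Wang, 2026) and in classification (Bach, 2017; Sun et al., 2018; Li, 2021). With optimized sampling, this approach brings $M$ down to the *effective dimension* of the problem. For a $\beta$-smooth regression function on $[0,1]^d$, that dimension is $n^{d/(2\beta+d)}$.

Yashima, Nitanda and Suzuki (2021) studied the classification error directly. They proved that under the strong low-noise condition, a number of features independent of the target accuracy is enough. Their assumptions force the two classes to be separated, and they proposed general low-noise conditions as a direction for future work. Under such conditions the classes may touch, and one must find out whether any saving in features remains.

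We show that a polynomial saving remains for every positive noise exponent, and we find its exact exponent. The required number of features is governed by the number of cells needed to resolve the decision boundary. This holds although the features are global sinusoids, drawn with no knowledge of where the boundary lies.

**Remark.** Concentrating effort near the boundary is an established idea in adaptive trees (Scott and Nowak, 2006; Binev et al., 2014) and in active learning (Minsker, 2012; Locatelli et al., 2017). The quantity $d-\alpha\min\{\beta,1\}$ appears in the label complexity bounds of Locatelli et al. Those methods use the labels to choose their partitions, whereas here the linear space is fixed in advance. Our algorithm combines their coarse-to-fine filtering with multilevel residual correction (Floater and Iske, 1996) and doubly stochastic gradients (Dai et al., 2014).

**Our Contributions.** Section 3 proves two lower bounds. No label-independent feature map has approximation error below order $M^{-\beta(1+\alpha)/D}$ (Theorem 1). For $\alpha\beta<d$, logistic and least-squares risk minimizers are limited to the slower rate $M^{-\beta(1+\alpha)/d}$ (Theorem 2). Section 4 shows that SGD with random Fourier features attains the first bound together with the minimax rate in $n$ (Theorem 3 and Corollary 1). To our knowledge, this is the first result attaining the minimax rates of Audibert and Tsybakov (2007) with fewer random features than the effective dimension.

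## 2 Problem Setting

### 2.1 Binary Classification Problem

Let $(X,Y)\sim\rho$ take values in $[0,1]^d\times\{-1,1\}$. Write $\rho_X$ for the law of $X$, $S$ for its support, and $\eta(x)=\mathbb E[Y\mid X=x]$. The excess classification error of $g$ is
$$\mathcal E(g)=\int|\eta|\,\mathbf 1\{\operatorname{sgn}g\ne\operatorname{sgn}\eta\}\,d\rho_X .$$
Fix $\alpha,\beta>0$ and $L\ge1$, and put $p=\lceil\beta\rceil-1$. Let $\mathcal P=\mathcal P(\alpha,\beta,L)$ be the class of distributions satisfying the following assumptions.

**Assumption 1 (smoothness).** The function $\eta$ extends to $\mathbb R^d$ with all derivatives of order at most $p$ bounded by $L$. Those of order $p$ are $(\beta-p)$-Hölder with constant $L$.

**Assumption 2 (strong density).** The measure $\rho_X$ has a density bounded by $L$, and $\rho_X(B(x,r))\ge r^d/L$ for $x\in S$ and $r\le1$.

**Assumption 3 (low noise).** $\rho_X(|\eta|\le t)\le Lt^\alpha$ for all $t>0$.

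This is essentially the setting of Audibert and Tsybakov (2007), except that Assumption 3 also counts points where $\eta=0$. Our results involve the exponents
$$s=\min\{\beta,\lceil1/\alpha\rceil\},\qquad \ell=\lceil s\rceil-1,\qquad D=\max\Big\{d-\alpha s,\ (d-1)\frac{(1+\alpha)\ell}{\ell+1}\Big\}.\tag{1}$$
We have $\alpha\ell<1$, so $0\le D<d$. If $\ell\ge1$, then $\alpha<1$ and $\alpha s<2$. It follows that $D>0$ exactly when $\alpha s<d$.

### 2.2 Random Features

A *label-independent feature map* is a possibly random measurable map $\Phi:[0,1]^d\to\mathbb R^M$ whose law may depend on $\rho_X$ but not on $\eta$. This includes random features for any kernel, leverage-score sampling, the Nyström method and features learned from unlabeled data.

The upper bound uses only the Gaussian kernel $k(x,z)=e^{-|x-z|^2/2}$. A *block of bandwidth $r$* is the map
$$\phi(x)=M_0^{-1/2}\big(\cos(\omega_i^\top x/r),\ \sin(\omega_i^\top x/r)\big)_{i\le M_0},\qquad\omega_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d).$$

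### 2.3 Stochastic Gradient Descent near the Boundary

Fix $q\in(0,1/2)$. The algorithm has $J$ stages, with bandwidths $h_j=q^j$ and final resolution $h=h_J$. Set
$$H_j=\begin{cases}(h^{-D}h_j^{d-1})^{1/(\alpha s-1)}&\text{if }\alpha s>1,\ \ell\ge1\text{ and }d\ge2,\\ \infty&\text{otherwise.}\end{cases}$$
For a function $g$, let $Z_j(g,K)$ be the set of points $x$ satisfying both
$$|g(x)|\le Kh_j^\beta+2\sum_{1\le|\gamma|\le p}h_j^{|\gamma|}|\partial^\gamma g(x)|,\tag{2}$$
$$|\partial^\gamma g(x)|\le KH_j^{s-|\gamma|}\quad\text{for all }|\gamma|\le\ell.\tag{3}$$
Condition (2) keeps points near which $g$ may vanish. Condition (3) drops points where $g$ crosses zero so steeply that further refinement is unnecessary. For $\beta\le1$, the whole test is just $|g(x)|\le Kh_j^\beta$.

> **Algorithm 1.** Parameters: $q,J,N,K,\kappa,M_0,n_0$.
>
> 1. For each $j\le J$, draw $N$ independent blocks of bandwidth $h_j$. Set $g_0=0$.
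> 2. For $j=1,\dots,J$:
>    - Let $A_j=S\cap\bigcap_{i\le j}Z_i(g_{i-1},2K)$, and set $g\leftarrow g_{j-1}$.
>    - For each block $\phi$ of bandwidth $h_j$ in turn, read $n_0$ new samples and update
> $$w=\frac{\kappa}{n_0h_j^d}\sum_{t=1}^{n_0}\mathbf 1_{A_j}(x_t)\,(y_t-g(x_t))\,\phi(x_t),\qquad g\leftarrow g+w^\top\phi .$$
>    - Set $g_j=g$.
> 3. Return $g_J$.

Each update is a mini-batch gradient step on one block of weights, for the squared loss restricted to $A_j$. Samples lie in $S$ almost surely, so $S$ need not be known.

**Computational Complexity.** The output is a single linear function of $M=2JNM_0$ features drawn in advance, and $n=JNn_0$ samples are used. All the $g_i$ and their derivatives at a point are obtained as partial sums in $O(M)$ operations. The algorithm thus takes $O(nM)$ time and $O(M)$ memory.

## 3 Error Analysis of Random Features

Below, $L_0$ is a sufficiently large constant depending on $\alpha,\beta,d$.

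### 3.1 Error Analysis for Arbitrary Feature Maps

**Theorem 1.** *Suppose $D>0$ and $L\ge L_0$. There is $c>0$ such that every label-independent feature map of dimension $M$ satisfies*
$$\sup_{\rho\in\mathcal P}\ \mathbb E_\Phi\inf_{w\in\mathbb R^M}\mathcal E(w^\top\Phi)\ \ge\ c\,M^{-\beta(1+\alpha)/D}.$$
*Moreover, every classifier $\hat g$ computed from $n$ samples satisfies $\sup_{\rho\in\mathcal P}\mathbb E\,\mathcal E(\hat g)\ge c\,n^{-\beta(1+\alpha)/(2\beta+d)}$, even if $\rho_X$ is known.*

The proof is in Appendix B. The second bound is the rate of Audibert and Tsybakov (2007), who proved it for their class when $\alpha\beta\le d$. We include the short argument to cover our class and parameter range.

### 3.2 Error Analysis for Population Risk Minimizers

The SGD iterates studied by Yashima et al. (2021) converge to the minimizer of a regularized expected loss over the feature space. For the logistic loss $l(v)=\log(1+e^{-v})$ and the squared loss $l(v)=(1-v)^2$, the odd part of $l$ is linear. Hence $\mathbb E\,l(Yw^\top\Phi(X))$ depends on $\eta$ only through the vector $\mathbb E[Y\Phi(X)]$. This alone rules out the rate in Theorem 1.

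**Theorem 2.** *Suppose $\alpha\beta<d$ and $L\ge L_0$. Let $\Phi$ be a label-independent feature map of dimension $M$ with components in $L^2(\rho_X)$. Let $g$ be determined measurably by $\rho_X$, $\Phi$ and $\mathbb E[Y\Phi(X)]$. Then, for some $c>0$ depending only on $\alpha,\beta,d$,*
$$\sup_{\rho\in\mathcal P}\ \mathbb E_\Phi\,\mathcal E(g)\ \ge\ c\,M^{-\beta(1+\alpha)/d}.$$
*In particular, this holds for minimizers of the expected logistic or squared loss with any regularizer.*

The proof is in Appendix C.

**Comparison to Previous Results.** The lower bounds of Bach (2017) concern approximation in $L^2$. They do not limit the classification error, because a function can have the correct sign while being far from $\eta$. Theorem 1 treats signs directly and puts no constraint on the weights. Theorem 2 shows that the effective dimension is nevertheless a real barrier for logistic and least-squares regression, even with optimized features.

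## 4 Main Result

**Theorem 3.** *Let $m=\lceil23\beta\rceil$ and $\Lambda=\log(1/h)$. There are constants $q,N,K,\kappa,C$, depending only on $\alpha,\beta,d,L$, with the following property. For all sufficiently small $h=q^J$, run Algorithm 1 with*
$$M_0=\lceil h^{-D}\Lambda^{2m+12}\rceil,\qquad n_0=\lceil h^{-2\beta-d}\Lambda^{2m+12}\rceil .$$
*Then for every $\rho\in\mathcal P$, with probability at least $1-e^{-\Lambda^2/6}$ over the features and the samples,*
$$\mathcal E(g_J)\le C\Lambda\,h^{\beta(1+\alpha)}.$$

The proof, given in Appendices D–F, rests on the following observation. At stage $j$, the residual has size about $h_j^\beta$ on $A_j$, and $A_j$ has the mass of at most about $V\approx h^{-D}$ cells of side $h_j$. By Plancherel's identity, one random frequency estimates the kernel gradient with variance of order $Vh_j^{2\beta}$, wherever those cells are. So about $V$ frequencies make the error smaller than $h_j^\beta$. This error spreads over the whole domain, but away from the boundary it is too small to change a sign. A related independence of location underlies the universal sampling method of Avron et al. (2019).

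Let $\mathcal E^*(n,M)$ be the smallest worst-case expected excess error over $\mathcal P$. The infimum is over all label-independent feature maps of dimension $M$ and all rules for choosing the weights from $n$ samples.

**Corollary 1.** *Suppose $D>0$ and $L\ge L_0$, and put $\epsilon=n^{-\beta(1+\alpha)/(2\beta+d)}+M^{-\beta(1+\alpha)/D}$. Then*
$$c\,\epsilon\ \le\ \mathcal E^*(n,M)\ \le\ C\,\epsilon\,\log^C(2+1/\epsilon).$$
*Thus, up to logarithmic factors, $M=n^{D/(2\beta+d)}$ features are necessary and sufficient for the minimax rate.*

**Dependence of $D$ on $\alpha$ and $\beta$.** Formula (1) simplifies in the main cases.

| Regime | $D$ |
|---|---|
| $\beta\le1$ or $\alpha\beta\le1$ | $(d-\alpha\beta)_+$ |
| $1/\alpha$ is an integer at most $\beta$ | $d-1$ |
| $\alpha\ge1$ and $\beta\ge1$ | $(d-\alpha)_+$ |

As $\alpha\to0$, we recover the effective dimension. For large $\alpha$ we have $D=0$, so Theorem 3 uses only polylogarithmically many features. The strong low-noise condition belongs to this end of the scale.

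Between these extremes, the second term in (1) creates plateaus. For example, if $d=3$ and $\beta=2$, the optimal approximation error is $M^{-2}$, up to logarithms, for every $\alpha\in[2/3,1]$.

**Computational Viewpoint.** Consider a Lipschitz regression function in the plane with $\alpha=1$. The minimax rate is $n^{-1/2}$. By Theorem 2, the logistic risk minimizer needs order $n^{1/2}$ features to reach it. Up to logarithms, Algorithm 1 reaches it with $n^{1/4}$ features and $n^{5/4}$ time. In general, the saving over one pass with the effective dimension is a factor $n^{(d-D)/(2\beta+d)}$ in memory, training time and prediction time.

## 5 Conclusion

We determined the trade-off between samples, features and classification error under general low-noise conditions, up to logarithmic factors. Data-independent Fourier features are optimal among all label-independent feature maps, provided that training concentrates on the decision boundary.

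The algorithm requires knowledge of $\alpha,\beta,L$. The constants and logarithmic powers in our proof are large, so the results are asymptotic. Adapting to the parameters and removing the logarithms remain open.

# Appendix

## A Notation

The letters $c,C$ denote positive constants that may change from line to line. In Appendices B and C they depend only on $\alpha,\beta,d$. In Appendices D–F they may also depend on $L$, but not on $q$, $N$ or $K$ unless indicated. For a polynomial $P$, $\|P\|$ is its largest absolute coefficient.

Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]^d$ and is supported in $(-\frac12,\frac12)^d$. The regression functions constructed below are extended to $\mathbb R^d$ using a fixed smooth cutoff equal to $1$ on $[0,1]^d$.

## B Proof of Theorem 1

**Lemma 1.** *Suppose $\alpha s<d$ and $L\ge L_0$. For every small dyadic $h$, there are a marginal $\rho_X$, disjoint sets $(E_i)_{i\in W}$ of equal mass, and functions $\eta_\sigma$ indexed by $\sigma\in\{\pm1\}^W$, such that:*

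1. *$(\rho_X,\eta_\sigma)\in\mathcal P$ and $|\eta_\sigma|\le1/2$;*
2. *$|W|\ge ch^{\alpha s-d}$ and $\sum_i\rho_X(E_i)\ge ch^{\alpha\beta}$;*
3. *$\sigma_i\eta_\sigma\ge ch^\beta$ on $E_i$;*
4. *changing one sign changes $\eta_\sigma$ by at most $Ch^{\beta+d/2}$ in $L^2(\rho_X)$.*

*Proof.* **Case $s=\beta$.** We adapt the construction of Audibert and Tsybakov (2007). Divide $[0,1]^d$ into cells of side $h$ with centers $z_i$, and put $\psi_i(x)=\psi((x-z_i)/h)$. Let $E_i$ be the cube of side $h/2$ centered at $z_i$. Let $\rho_X$ be uniform on the union of all these cubes. It satisfies Assumption 2.

Let $\xi$ be the dyadic number in $[h^{\alpha\beta/d},2h^{\alpha\beta/d})$. Group the cells into cubes of side $\xi$. Choose one such cube $\prod_tI_t$, and let $W$ be its set of cells. For numbers $\sigma_i$ with $1/2\le|\sigma_i|\le1$, one for each cell of $[0,1]^d$, define
$$\eta_{W,\sigma}=c_1\Big(\eta_W+h^\beta\sum_i(\sigma_i+2\cdot\mathbf 1\{i\notin W\})\psi_i\Big),\qquad\eta_W(x)=\sum_{t=1}^d\operatorname{dist}(x_t,I_t)^{d/\alpha}.\tag{4}$$
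Since $d/\alpha>\beta$, Assumption 1 holds. For small $c_1$, we also have $|\eta_{W,\sigma}|\le1/2$.

On $S$ we have $|\eta_{W,\sigma}|\ge c_1\max\{\eta_W,h^\beta/2\}$. So $\rho_X(|\eta_{W,\sigma}|\le t)$ is zero for $t<c_1h^\beta/2$, and is otherwise at most $C(\xi+t^{\alpha/d})^d\le Ct^\alpha$. For $i\in W$, we have $\eta_{W,\sigma}=c_1h^\beta\sigma_i$ on $E_i$. Fixing $\sigma_i=1$ outside $W$ gives all four claims.

**Case $s<\beta$.** Now $s=\lceil1/\alpha\rceil$ is an integer and $\zeta=\alpha s$ lies in $[1,d)$. Write $x=(x',y)$ with $x'\in\mathbb R^{d-1}$, and put
$$t_0=h^{\beta/s},\qquad\xi=h^{(\zeta-1)/(d-1)},\qquad\xi'=\tfrac14\big(t_0^{\zeta-1}h^{d-\zeta}\big)^{1/(d-1)}.$$
Then $t_0=o(h)$ and $\xi'\le h/4$. Let $(z_i)_{i\in W}$ be the centers of the grid cells of side $h$ inside $[0,\xi]^{d-1}$, so that $|W|\asymp h^{\zeta-d}$. Let $Q_i\subset\mathbb R^{d-1}$ be the cube of side $\xi'$ centered at $z_i$, and let $Q=\bigcup_iQ_i$. Take $\rho_X$ uniform on
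$$S=\big\{x\in[0,1]^d:\ \operatorname{dist}_\infty(x',Q)\le y,\ \ y\in[t_0,2t_0]\cup[4t_0,1]\big\}.$$

The part of $S$ with $y\ge4t_0$ is a union of truncated cones, each convex with volume at least $c$. The lower part is a union of convex sets of volume $\asymp t_0^d$ and diameter $\asymp t_0$, each within distance $Ct_0$ of the upper part. Contracting a convex set toward one of its points therefore gives Assumption 2.

Let $E_i=\{x:\operatorname{dist}_\infty(x',Q_i)\le y,\ t_0\le y\le2t_0\}$. Define
$$\eta_\sigma(x)=c_1\Big(y^s+3^sh^\beta\sum_{i\in W}\sigma_i\,\psi\big((x-(z_i,0))/h\big)\Big).$$
Assumption 1, the bound $|\eta_\sigma|\le1/2$ for small $c_1$, and claim 4 are immediate. For small $h$, the $i$th bump equals $1$ on $E_i$. Hence $\sigma_i\eta_\sigma\ge c_1(3^s-2^s)h^\beta$ there. For $y\ge4t_0$, we have $\eta_\sigma\ge c_1y^s/4$. Thus $|\eta_\sigma|\ge cy^s$ on $S$.

Assumption 3 now follows from $\rho_X(y\le u)\le Cu^\zeta$. This mass is zero for $u<t_0$. Otherwise it is at most
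$$C|W|(\xi'+2u)^{d-1}u\le C(t_0^{\zeta-1}u+h^{\zeta-d}u^d)\le Cu^\zeta\qquad(t_0\le u\le h),$$
$$C(\xi+2u)^{d-1}u\le C(h^{\zeta-1}u+u^d)\le Cu^\zeta\qquad(h\le u\le1).$$
Finally, $\sum_i\rho_X(E_i)\ge c|W|\xi'^{\,d-1}t_0\ge ct_0^\zeta=ch^{\alpha\beta}$. ∎

*Proof of Theorem 1.* Apply Lemma 1 with $h\asymp M^{-1/(d-\alpha s)}$, small enough that $|W|\ge100M$. Draw $\sigma$ uniformly. It is independent of $\Phi$, because $\rho_X$ is fixed. Draw $x_i$ independently from $\rho_X$ conditioned on $E_i$. Then
$$\inf_w\mathcal E(w^\top\Phi)\ge ch^{\beta(1+\alpha)}\ \mathbb E_{(x_i)}\min_w\frac{\#\{i:\operatorname{sgn}w^\top\Phi(x_i)\ne\sigma_i\}}{|W|}.$$
By Sauer's lemma, at most $(e|W|/M)^M$ sign patterns are available. By Hoeffding's inequality, each is within Hamming distance $|W|/4$ of $\sigma$ with probability at most $e^{-|W|/8}$. So the minimum is at least $1/4$ with probability at least $1/2$. This gives the lower bound $cM^{-\beta(1+\alpha)/(d-\alpha s)}$.

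If $\ell\ge1$ and $d\ge2$, apply the same bound with $\alpha'=1/\ell>\alpha$. We have $\mathcal P(\alpha',\beta,L)\subset\mathcal P$, and the corresponding value of $s$ is $\ell$. This gives the lower bound $cM^{-\beta(1+1/\ell)/(d-1)}$. The larger of the two bounds is $cM^{-\beta(1+\alpha)/D}$.

For the second claim we use Assouad's argument. Take $h$ to be a small multiple of $n^{-1/(2\beta+d)}$. By claims 1 and 4, changing one sign changes the law of the sample by at most $Cnh^{2\beta+d}$ in Kullback–Leibler divergence, and hence by at most $1/2$ in total variation. So $\Pr(\operatorname{sgn}\hat g(x)\ne\sigma_i)\ge1/4$ for each $x\in E_i$. Integrating gives $ch^{\beta(1+\alpha)}$. ∎

## C Proof of Theorem 2

The verification of (4) used only $\alpha\beta<d$, so that family is available here. Choose $W$ uniformly among the cubes of side $\xi$. Independently, draw i.i.d. variables $\sigma_i$ with density
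$$f(t)=\tfrac12f_0(t-\tfrac34)+\tfrac12f_0(t+\tfrac34),\qquad f_0(t)=4\cos^2(2\pi t)\,\mathbf 1\{|t|\le\tfrac14\}.$$
The function $\sqrt f$ is Lipschitz and compactly supported. Hence the squared Hellinger distance between $f$ and its translate by $u$ is at most $Cu^2$.

Condition on $\Phi$. Then $\mathbb E[Y\Phi(X)]=U\sigma+u_W$, where the $M\times h^{-d}$ matrix $U$ does not depend on $W$. Let $\Pi$ be the orthogonal projection onto its row space. Fix a small $\theta>0$, and call cell $i$ *hidden* if $\Pi_{ii}\le\theta$. Choose $h\asymp M^{-1/d}$ with $h^{-d}\ge2M/\theta$. Since $\operatorname{tr}\Pi\le M$, at least half of the cells are hidden.

For a hidden cell $i$, let $v=(e_i-\Pi e_i)/(1-\Pi_{ii})$. Then
$$Uv=0,\qquad v_i=1,\qquad|v-e_i|^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le2\theta .$$
Condition on $\sigma_i<0$, and replace $\sigma$ by $\sigma+\frac32v$. This leaves $U\sigma$ unchanged. It gives coordinate $i$ the law of $\sigma_i$ conditioned on $\sigma_i>0$, and it translates the other coordinates by a vector of length at most $C\sqrt\theta$.

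Squared Hellinger distance is subadditive over products. So the laws of $U\sigma$ given $\sigma_i<0$ and given $\sigma_i>0$ are within $C\sqrt\theta\le1/2$ in total variation. It follows that, for each $W$, each hidden $i\in W$ and each $x\in E_i$,
$$\Pr(\operatorname{sgn}g(x)\ne\operatorname{sgn}\sigma_i)\ge1/4 .$$
On such a set $E_i$, we have $|\eta|\ge c_1h^\beta/2$. On average over $W$, these sets have total mass at least $\xi^d/2\ge h^{\alpha\beta}/2$. The average excess error is therefore at least $ch^{\beta(1+\alpha)}$. ∎

## D Basic Properties of Kernel Gradient Steps

Put $b=(2\pi)^{-d/2}e^{-1/2}$. Let $\nu$ be a compactly supported measure on $\mathbb R^d$ with density $v\le b$. Define
$$Tr(x)=\int k(x,z)r(z)\,d\nu(z),\qquad F_0r=0,\qquad F_{t+1}r=F_tr+T(r-F_tr).$$
Thus $F_tr$ is the result of $t$ exact kernel gradient steps toward $r$. The next lemma shows that these steps reproduce polynomials locally, even when the density is rough.

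**Lemma 2.** *Let $N\ge3$.*

*(a) For all $x$ and $|\gamma|\le m$, we have $|\partial^\gamma F_Nr(x)|\le CN^2\|r\|_{L^\infty(\nu)}$.*

*(b) Suppose $\nu(B(x,u))\ge c_0u^d$ for all $u\le1$. Suppose also that $|r(z)-P(z-x)|\le\delta(1+|z-x|)^m$ for $\nu$-almost every $z$, where $P$ is a polynomial of degree less than $m$. Then*
$$\|P\|\le C(\|r\|_{L^\infty(\nu)}+\delta),\qquad|F_Nr(x)-P(0)|\le C(N^{-1/4}\|P\|+N^2\delta).$$
*Here $C$ depends only on $d,m,c_0$.*

*Proof.* **Step 1: localization.** We have $F_Nr(x)=\langle e_x,r\rangle_{L^2(\nu)}$, where $e_x=\sum_{t<N}(I-T)^tk(x,\cdot)$. Following Combes and Thomas (1973), we conjugate by an exponential weight.

Let $a\in\mathbb R^d$ satisfy $|a|=(2\log N)^{-1/2}$. Let $T_a$ be the operator on $L^2(\nu)$ with kernel $k(x,z)e^{a^\top(x-z)}$. This convolution kernel has Fourier multiplier
$$\mu(\omega)=(2\pi)^{d/2}e^{|a|^2/2-|\omega|^2/2-ia^\top\omega},\qquad b|\mu(\omega)|\le e^{-|\omega|^2/2}.$$
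For real $f\in L^2(\nu)$, let $G$ be the unitary Fourier transform of $fv$. Then
$$\int|G|^2\le b\|f\|^2,\qquad\langle f,T_af\rangle=\int\operatorname{Re}\mu\,|G|^2,\qquad\|T_af\|^2\le b\int|\mu|^2|G|^2\le\int|\mu||G|^2 .$$
Consequently,
$$\|(I-T_a)f\|^2\le\|f\|^2+\int|\mu|\,(1-2\cos a^\top\omega)\,|G|^2 .$$
The integrand is nonpositive when $|a^\top\omega|\le1$. Elsewhere $|\omega|\ge1/|a|$, so $b|\mu|\le1/N$. Thus $\|I-T_a\|^2\le1+3/N$, and
$$\|e^{a^\top(\cdot-x)}\partial_x^\gamma e_x\|_{L^2(\nu)}\le CN\qquad(|\gamma|\le m).$$
Take $a$ along each of the $2d$ signed coordinate directions and apply the Cauchy–Schwarz inequality. For every fixed $t\ge0$, we obtain
$$\int(1+|z-x|)^t|\partial_x^\gamma e_x(z)|\,d\nu(z)\le C_tN(\log N)^{(2t+d)/4}\le C_t'N^2 .\tag{5}$$
This proves (a).

**Step 2: functions in the RKHS.** For polynomials $Q$ of bounded degree and $u\le1$,
$$\|Q\|^2\le Cu^{-d}\int_{B(x,u)}Q\big((z-x)/u\big)^2\,d\nu(z).\tag{6}$$
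Indeed, the rescaled measure on the unit ball has mass at least $c_0$ and density at most $b$. By compactness, the volume of $\{|Q|\le\epsilon\}$ in that ball tends to zero with $\epsilon$, uniformly over $\|Q\|=1$. Taking $u=1$ in (6) gives the first bound in (b).

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$. Every derivative of $w\in\mathcal H$ is bounded by a constant times $\|w\|_{\mathcal H}$. Applying (6) to its Taylor polynomial of degree $d-1$ gives
$$|w(x)|\le C\big(u^{-d/2}\|w\|_{L^2(\nu)}+u^d\|w\|_{\mathcal H}\big).$$
On $\mathcal H$, the operator $T$ is self-adjoint, $0\preceq T\preceq I$, and $\langle w,Tw\rangle_{\mathcal H}=\|w\|_{L^2(\nu)}^2$. For $f\in\mathcal H$, the function $w=f-F_Nf=(I-T)^Nf$ therefore satisfies
$$\|w\|_{\mathcal H}\le\|f\|_{\mathcal H},\qquad\|w\|_{L^2(\nu)}\le N^{-1/2}\|f\|_{\mathcal H}.$$
Choosing $u=N^{-1/(3d)}$ yields
$$|f(x)-F_Nf(x)|\le CN^{-1/3}\|f\|_{\mathcal H}.\tag{7}$$

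**Step 3: polynomials.** Put $R=N^{1/(12(m+d))}$ and $t=36(m+d)$. Take a real Schwartz function $\chi_1$ with $\chi_1(0)=1$ and compactly supported Fourier transform. Let $\chi=1-(1-\chi_1)^t$. It has the same properties, and $|1-\chi(z)|\le C|z|^t$.

Set $f(z)=P(z-x)\chi((z-x)/R)$. Its Fourier transform is supported in a fixed ball, so
$$\|f\|_{\mathcal H}\le C\|f\|_{L^2(\mathbb R^d)}\le CR^{m+d}\|P\|=CN^{1/12}\|P\|.$$
Also $f(x)=P(0)$, and
$$|r(z)-f(z)|\le(\delta+CN^{-3}\|P\|)(1+|z-x|)^{m+t}.$$
Apply (7) to $f$ and (5) to $r-f$. This gives the second bound in (b). ∎

Set $\kappa=b/L$. At stage $j$, we use Lemma 2 in the variable $x/h_j$, taking $\nu$ to be the image of $\kappa h_j^{-d}\rho_X|_{A_j}$. Its density is at most $b$. We keep the symbols $T$ and $F_t$ for the resulting operators, and write
$$\|f\|_j=\max_{|\gamma|\le m}\ \sup_{x\in[0,1]^d}h_j^{|\gamma|}|\partial^\gamma f(x)|,\qquad V=h^{-D}\Lambda^2 .$$

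**Lemma 3.** *Consider one update of stage $j$, and condition on all earlier blocks and samples. Suppose $\rho_X(A_j)\le Vh_j^d$, and $|\eta-g|\le\Lambda h_j^\beta$ on $A_j$. For small $h$, with probability at least $1-e^{-\Lambda^2/5}$,*
$$\|w^\top\phi-T(\eta-g)\|_j\le h_j^\beta/\Lambda .$$

*Proof.* Work in the rescaled variable, in which $\nu$ has mass at most $V$. Put $r=\eta-g$ and $\epsilon=\Lambda h_j^\beta$, and define
$$\hat k(x,z)=\frac1{M_0}\sum_i\cos\omega_i^\top(x-z),\qquad\hat r(\omega)=\int e^{-i\omega^\top z}r(z)\,d\nu(z).$$
Given the frequencies, the mean of $w^\top\phi(x)$ is
$$\hat Tr(x)=\frac1{M_0}\sum_i\operatorname{Re}\big(e^{i\omega_i^\top x}\hat r(\omega_i)\big).$$

Condition on the event that $|\omega_i|\le\Lambda$ for all $i$. It fails with probability at most $h^{-C}e^{-\Lambda^2/4}$. The frequencies remain i.i.d., with density at most $1$. The conditioning changes the means of $\partial^\gamma\hat Tr$ and $\partial^\gamma\hat k$ by at most $h^{-C}e^{-\Lambda^2/4}$, which is smaller than any power of $h$.

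We have $|\hat r|\le V\epsilon$. By Plancherel's identity,
$$\mathbb E|\hat r(\omega)|^2\le(2\pi)^d\int r^2v^2\le CV\epsilon^2 .$$
For $|\gamma|\le m$, the Bernstein and Hoeffding inequalities give
$$|\partial^\gamma(\hat T-T)r(x)|\le C\Lambda^{m+2}\epsilon\sqrt{V/M_0},\qquad|\partial_x^\gamma(\hat k-k)(x,z)|\le C\Lambda^{m+1}/\sqrt{M_0},\tag{8}$$
each with failure probability at most $2e^{-\Lambda^2}$. The functions involved are $h^{-C}$-Lipschitz on a cube of side at most $1/h$. A union bound over a net of size $h^{-C}$ makes (8) uniform in $x$ and $z$.

Fix frequencies satisfying (8). Then
$$\int|\partial_x^\gamma\hat k(x,z)|^2d\nu(z)\le C+CV\Lambda^{2m+2}/M_0\le C .$$
The quantity $\partial^\gamma(w^\top\phi)(x)$ is an average of $n_0$ i.i.d. terms
$$\kappa h_j^{-d}\,\mathbf 1_{A_j}(x_t)\,(y_t-g(x_t))\,\partial_x^\gamma\hat k(x,x_t).$$
These are bounded by $C\Lambda^{m+1}h_j^{-d}$ and have second moment at most $C\Lambda^2h_j^{-d}$. Bernstein's inequality and the same net argument give, uniformly in $x$,
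$$|\partial^\gamma(w^\top\phi-\hat Tr)(x)|\le C\Lambda^{m+3}(n_0h_j^d)^{-1/2}.$$
With the stated $M_0$ and $n_0$, both this bound and the first bound in (8) are at most $Ch_j^\beta/\Lambda^2$. The total failure probability is at most $h^{-C}e^{-\Lambda^2/4}$. ∎

## E Geometry of the Decision Boundary

Since $s\le\beta$, the derivatives of $\eta$ of order $\ell$ are $(s-\ell)$-Hölder with constant $C$. We use a local scale of the type introduced by Fefferman and Phong (1978):
$$\tau(x)=\max_{|\gamma|\le\ell}|\partial^\gamma\eta(x)|^{1/(s-|\gamma|)},\qquad S_H=\{x\in S:H/2<\tau(x)\le H\}.$$
We have $\tau\le C$. Also $|\eta|\le\tau^s$, so $\rho_X(\tau\le H)\le LH^{\alpha s}$.

**Lemma 4.** *Let $\ell\ge1$, $H>0$ and $R\in(0,1]$. Outside a set of $\rho_X$-mass at most $CRH^{\alpha s}$, every $x\in S_H$ satisfies*
$$|\eta(x)|\ge cR^\ell H^s,\qquad|\partial^\gamma\eta(x)|\le C(RH)^{-|\gamma|}|\eta(x)|\quad(|\gamma|\le\ell).$$

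*Proof.* Fix $x_0\in S_H$ and put $G(u)=H^{-s}\eta(x_0+Hu)$. On the unit ball, the derivatives of $G$ of order at most $\ell$ are bounded by $C$ and are uniformly Hölder. One of them, of order $i\le\ell$, has absolute value at least $2^{-s}$ at the origin. Hence there are a constant $c_1\in(0,1)$ and a spherical cap of radius $c_1$ such that
$$c_1\le|\partial_v^iG(u)|\le C\qquad\text{for }|u|\le c_1\text{ and }v\text{ in the cap}.$$
In the cap, choose a rotated copy $\mathcal V$ of a fixed finite set whose values determine homogeneous polynomials of each degree at most $\ell$. Then $|\partial^\gamma G|\le C\max_{v\in\mathcal V}|\partial_v^{|\gamma|}G|$ for $|\gamma|\le\ell$.

Let $f$ be the restriction of $G$ to a chord of $B(0,c_1)$ in a direction $v\in\mathcal V$. By Rolle's theorem, $f,\dots,f^{(i-1)}$ have at most $\ell^2$ zeros in total. Let $\delta(u)$ be the distance from $u$ to these zeros and the endpoints of the chord. We claim that, when $\delta(u)>0$,
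$$|f^{(t+1)}(u)|\le C|f^{(t)}(u)|/\delta(u)\qquad(0\le t<i).\tag{9}$$

We use downward induction on $t$. Within distance $\delta(u)/2$ of $u$, the function $|f^{(t+1)}|$ is comparable to its value at $u$. For $t+1=i$, this follows from the bounds on $\partial_v^iG$. Otherwise it follows from the induction hypothesis, which bounds the logarithmic derivative of $f^{(t+1)}$. On this interval, $f^{(t)}$ is monotone and has no zero. Moving a distance $\delta(u)/2$ in the direction in which $|f^{(t)}|$ decreases gives (9).

Suppose $\delta(u)\ge R$. Then (9) gives $|f^{(t)}(u)|\le CR^{-t}|f(u)|$ for $t\le i$. The case $t=i$ gives $|f(u)|\ge cR^i\ge cR^\ell$. For $i<t\le\ell$, we then have $|f^{(t)}(u)|\le C\le CR^{-t}|f(u)|$.

On each chord, the points with $\delta(u)<R$ have length at most $CR$. By Fubini's theorem and a union bound over $\mathcal V$, the conclusions of the lemma hold on $B(x_0,c_1H)$ outside a set of volume at most $CRH^d$.

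Finally, take a maximal $c_1H$-separated subset of $S_H$. The balls of radius $c_1H$ around its points cover $S_H$. The balls of half that radius are disjoint, have mass at least $cH^d$, and lie in $\{|\eta|\le CH^s\}$. By Assumption 3, there are at most $CH^{\alpha s-d}$ of them. Summing the exceptional volumes proves the lemma. ∎

Write $Z_j(K)=Z_j(\eta,K)$. When $H_j$ is finite, we have $0<\alpha s-1<1\le d-1$ and $D\ge d-\alpha s$. Hence
$$h_j\le H_j\quad(j\le J),\qquad H_{j+1}\le qH_j .\tag{10}$$

**Lemma 5.** *There are $q_0>0$ and $K_0\ge1$ such that the following hold for $q\le q_0$, $K\ge K_0$ and $j\le J$.*

*(i) If $x\in Z_{j+1}(3K)$, then $B(x,h_j)\subset Z_j(K)$.*

*(ii) $\rho_X(Z_j(3K))\le C_K\,\Lambda\,h^{-D}h_j^d$.*

*(iii) $h_j^\beta\,\rho_X(|\eta|\le Kh_j^\beta,\ \tau>H_j)\le C_K\,h^{\beta(1+\alpha)}$.*

*Proof.* Put $r=h_j$.

(i) Let $\Gamma(x)=\sum_{1\le|\gamma|\le p}r^{|\gamma|}|\partial^\gamma\eta(x)|$, and let $|x'-x|\le r$. Taylor's theorem at $x'$ gives
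$$|\eta(x')|\le|\eta(x)|+\Gamma(x')+Cr^\beta,\qquad\Gamma(x)\le C(\Gamma(x')+r^\beta).$$
Since $|\eta(x)|\le3Kq^\beta r^\beta+2q\Gamma(x)$, we obtain
$$|\eta(x')|\le(3Kq^\beta+C)r^\beta+(1+Cq)\Gamma(x').$$
If $H_j$ is finite, Taylor's theorem at $x$ and (10) also give
$$|\partial^\gamma\eta(x')|\le(CKq^{s-\ell}+C)H_j^{s-|\gamma|}\qquad(|\gamma|\le\ell).$$
These imply (2) and (3) for small $q$ and large $K$.

(ii) Derivatives of order greater than $\ell$ have order at least $s$. So on $Z_j(3K)$,
$$|\eta|\le C_K\Big(r^s+\sum_{1\le|\gamma|\le\ell}r^{|\gamma|}|\partial^\gamma\eta|\Big).\tag{11}$$
Note that $r^{\alpha s}\le r^{d-D}\le h^{-D}r^d$. If $\ell=0$, the claim therefore follows from Assumption 3.

Let $\ell\ge1$, and let $\lambda\ge1$ be a large constant depending on $K$. For $H\ge\lambda r$, apply Lemma 4 with $R=\lambda r/H$. Outside the exceptional set, $\eta\neq0$ and the right side of (11) is at most $C_K\lambda^{-1}|\eta|<|\eta|$. Thus
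$$\rho_X(S_H\cap Z_j(3K))\le C_KrH^{\alpha s-1}.$$
By (3), we have $\tau\le C_K\min\{1,H_j\}$ on $Z_j(3K)$. Summing over dyadic $H$ gives
$$\rho_X(Z_j(3K))\le C_Kr^{\alpha s}+C_K\,r\sum_{\lambda r\le H\le C_K\min\{1,H_j\}}H^{\alpha s-1}.$$
The last term is bounded as follows.

- If $\alpha s\le1$, it is at most $C_K\Lambda r^{\alpha s}$.
- If $\alpha s>1$ and $d=1$, it is at most $C_Kr=C_Kr^d$.
- If $\alpha s>1$ and $d\ge2$, it is at most $C_KrH_j^{\alpha s-1}=C_Kh^{-D}r^d$.

(iii) The set is empty unless $H_j\le C$. We may thus assume that $H_j$ is finite, so that $\ell\ge1$ and $d\ge2$. Apply Lemma 4 with $R$ defined by $cR^\ell H^s=2Kr^\beta$. It gives
$$\rho_X(S_H\cap\{|\eta|\le Kr^\beta\})\le C_Kr^{\beta/\ell}H^{s(\alpha-1/\ell)}.$$
If this $R$ exceeds $1$, the same bound follows from $\rho_X(S_H)\le LH^{\alpha s}$.

Since $\alpha<1/\ell$, summing over dyadic $H>H_j$ bounds the left side of (iii) by $C_K\Psi(r)$, where
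$$\Psi(r)=r^{\beta(1+1/\ell)}H(r)^{s(\alpha-1/\ell)},\qquad H(r)=(h^{-D}r^{d-1})^{1/(\alpha s-1)}.$$
Put $r_*=h^{D/(d-1)}$, so that $H(r_*)=1$. The condition $H_j\le C$ gives $h\le r\le Cr_*$. As $\Psi$ is a multiple of a power of $r$, it suffices to bound it at $r_*$ and at $h$. By (1),
$$\Psi(r_*)=h^{D\beta(1+1/\ell)/(d-1)}\le h^{\beta(1+\alpha)}.$$
By (10), $H(h)\ge h$, so
$$\Psi(h)\le h^{\beta(1+\alpha)+(\beta-s)(1/\ell-\alpha)}\le h^{\beta(1+\alpha)}.\qquad∎$$

## F Proof of Theorem 3

Set $N=\lceil q^{-5\beta}\rceil$, $\epsilon_j=Bh_j^\beta$ and $f_j=g_j-g_{j-1}$. We choose the constants in the order $q,B,B',K$, and then take $h$ small. We assume throughout that $q\le q_0$, $q^\beta\le1/2$, $B\ge L$ and $K\ge K_0$.

We prove by induction that the following statements hold for $j\le J$, unless one of the applications of Lemma 3 fails.

- **(I$_j$)** $S\cap Z_j(K)\subset A_j\subset Z_j(3K)$.
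- **(II$_j$)** On $S\cap Z_j(3K)$, we have $|\eta-g_{j-1}|\le\epsilon_{j-1}$, and $h_j^{|\gamma|}|\partial^\gamma(\eta-g_{j-1})|\le B'h_j^\beta$ for $|\gamma|\le p$.
- **(III$_j$)** $\|f_j\|_j\le C_1N^2\epsilon_{j-1}$, where $C_1$ exceeds the constant in Lemma 2(a) by $1$.

Since $g_0=0$, we have $A_1=S$. By Assumption 1 and (10), statements (I$_1$) and (II$_1$) hold when $B',K\ge Lq^{-\beta}$. Now assume (I$_j$), (II$_j$), and (III$_i$) for $i<j$.

**Proof of (III$_j$).** Put $r=\eta-g_{j-1}$, so that $|r|\le\epsilon_{j-1}$ on $A_j$. Lemma 5(ii) gives $\rho_X(A_j)\le Vh_j^d$ for small $h$.

Let $f^{(t)}$ be the sum of the first $t$ increments of stage $j$, and put $e_t=\|f^{(t)}-F_tr\|_j$. Since $T$ does not increase the supremum norm, $|r-F_tr|\le2^t\epsilon_{j-1}$ on $A_j$. As long as $e_t\le h_j^\beta$, the current residual on $A_j$ is therefore at most $2^N\epsilon_{j-1}+h_j^\beta\le\Lambda h_j^\beta$. Lemma 3 applies. Together with $\|Tf\|_j\le C\|f\|_j$, it gives
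$$e_{t+1}\le Ce_t+h_j^\beta/\Lambda .$$
Since $e_0=0$ and $N$ is fixed, we have $e_t\le h_j^\beta$ for all $t\le N$ when $h$ is small. Thus
$$\|f_j-F_Nr\|_j\le h_j^\beta ,\tag{12}$$
and Lemma 2(a) gives (III$_j$).

**Proof of (II$_{j+1}$), for $j<J$.** Let $x\in S\cap Z_{j+1}(3K)$. By Lemma 5(i) and (I$_j$), we have $S\cap B(x,h_j)\subset A_j$. So the mass condition of Lemma 2(b) holds at $x$, with $c_0=\kappa/L$.

In the variable $(z-x)/h_j$, let $P$ be the degree-$p$ Taylor polynomial of $\eta$ at $x$ minus the degree-$(m-1)$ Taylor polynomial of $g_{j-1}$. By Assumption 1 and (III$_i$), the remainder condition of Lemma 2(b) holds with
$$\delta=Ch_j^\beta+C\sum_{i<j}N^2\epsilon_{i-1}q^{(j-i)m}\le Ch_j^\beta+CN^2q^{m-\beta}\epsilon_{j-1}.$$
Since $P(0)=r(x)$, Lemma 2(b) and (12) yield
$$|\eta(x)-g_j(x)|\le C_2\big(N^{-1/4}+N^4q^{m-\beta}\big)\epsilon_{j-1}+C_2N^2h_j^\beta ,$$
where $C_2$ does not depend on $q,B,B',K$.

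Our choices of $N$ and $m$ give $N^{-1/4}\le q^{5\beta/4}$ and $N^4q^{m-\beta}\le16q^{2\beta}$. Fix $q$ so small that the first term is at most $q^\beta\epsilon_{j-1}/2=\epsilon_j/2$. Then fix $B\ge2C_2N^2$. This gives $|\eta(x)-g_j(x)|\le\epsilon_j$.

For $|\gamma|\le p$, we also have
$$h_{j+1}^{|\gamma|}|\partial^\gamma(\eta-g_j)(x)|\le C\|P\|+\|f_j\|_j\le C(\epsilon_{j-1}+\delta)+C_1N^2\epsilon_{j-1}.$$
This is at most $B'h_{j+1}^\beta$ once $B'$ is large in terms of $q$ and $B$.

**Proof of (I$_{j+1}$), for $j<J$.** By (I$_j$), (II$_j$) and (III$_j$), on $A_j$ we have
$$h_{j+1}^{|\gamma|}|\partial^\gamma(\eta-g_j)|\le B''h_{j+1}^\beta\qquad(|\gamma|\le p),$$
where $B''$ does not depend on $K$ or $j$. By (10), this also gives $|\partial^\gamma(\eta-g_j)|\le B''H_{j+1}^{s-|\gamma|}$ for $|\gamma|\le\ell$. Hence, for $K\ge CB''$,
$$A_j\cap Z_{j+1}(K)\ \subset\ A_j\cap Z_{j+1}(g_j,2K)=A_{j+1}\ \subset\ Z_{j+1}(3K).$$
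Lemma 5(i) and (I$_j$) give $S\cap Z_{j+1}(K)\subset A_j$. This completes the induction. The total failure probability is at most $JNe^{-\Lambda^2/5}\le e^{-\Lambda^2/6}$.

**The classification error.** Enlarge $K$ if necessary, in terms of $q$ and $B$. Then for $x\in A_j$,
$$|\eta(x)-g_J(x)|\le\epsilon_{j-1}+\sum_{i=j}^JC_1N^2\epsilon_{i-1}\le Kh_{j+1}^\beta .$$
Suppose that $x\in S$ and $\operatorname{sgn}g_J(x)\ne\operatorname{sgn}\eta(x)$. Let $j$ be the last index with $x\in A_j$. Then $|\eta(x)|\le Kh_{j+1}^\beta$.

By Assumption 3, the points with $j=J$ contribute at most $C_Kh^{\beta(1+\alpha)}$ to $\mathcal E(g_J)$.

If $j<J$, then $x\notin Z_{j+1}(K)$ by (I$_{j+1}$). Condition (2) for $Z_{j+1}(K)$ holds at $x$, so condition (3) fails, and $\tau(x)>H_{j+1}$. By Lemma 5(iii), these points contribute at most $C_Kh^{\beta(1+\alpha)}$ for each $j$.

Summing over the $J\le C\Lambda$ stages proves the theorem. ∎

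## G Proof of Corollary 1

The lower bound is Theorem 1. For the upper bound, put $u=\max\{n^{-1/(2\beta+d)},M^{-1/D}\}$. Since $\mathcal E\le1$, we may assume that $u$ is small.

Let $h$ be the smallest power of $q$ that is at least $u\log^{C'}(1/u)$. Algorithm 1 uses $O(h^{-D}\Lambda^{2m+13})$ features and $O(h^{-2\beta-d}\Lambda^{2m+13})$ samples. For a large constant $C'$, these are at most $M$ and $n$, respectively. By Theorem 3, its expected excess error is at most
$$C\Lambda h^{\beta(1+\alpha)}+e^{-\Lambda^2/6}\le C\epsilon\log^C(2+1/\epsilon).\qquad∎$$
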